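# Pulse shape and universal amplitude dynamics in mean-field networks of QIF neurons

Claude

*Autonomous unpublished manuscript*

## Abstract

Globally coupled quadratic integrate-and-fire (QIF) neurons with Lorentzian heterogeneity and instantaneous pulses obey two differential equations, whatever the shape of the pulse. We study what the pulse shape can do under other kinds of disorder, in the thermodynamic limit.

Fix the drive, and fix either Gaussian heterogeneity or Gaussian white noise. For every smooth vector field on a $d$-dimensional cube, we construct an instantaneous pulse that produces a locally attracting manifold of small oscillations with $d$ frequencies. Their squared amplitudes slowly follow the given vector field to any prescribed accuracy. A single unforced population can therefore have arbitrarily many attractors with arbitrarily many positive Lyapunov exponents.

Heterogeneous populations are treated within the Ott–Antonsen class of states, and we classify them under an analyticity condition on the disorder. A reduction of bounded dimension, valid for all pulses, exists exactly when the disorder has a rational Stieltjes transform. Otherwise the amplitude dynamics is universal. Only the Lorentzian excludes chaotic invariant sets.

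Our pulses may change sign and need not be unimodal. For Gaussian heterogeneity they can be taken non-negative, and uniformly close to any non-negative smooth pulse that is active at the spike, if drive, inhibition and heterogeneity are also scaled up.

## 1 Introduction

A population of neurons is held together by the pulses that its members exchange. Models tend to fix the form of these pulses early, and for convenience. Complex collective behavior is then attributed to other ingredients, such as delays, synaptic kinetics or several interacting populations. How much of it can come from the pulse alone?

Pietras (2023) studied the role of the pulse shape for globally coupled QIF neurons with Lorentzian heterogeneity and Cauchy noise. He showed that pulses of finite width couple the neurons through their mean voltage, that this coupling is necessary for a Hopf bifurcation, and that a slight skew of the pulse can greatly enlarge the region of collective oscillations. The analysis rests on the exact firing rate and voltage (RV) dynamics of Montbrió et al. (2015), which builds on Ott and Antonsen (2008).

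### 1.1 The reach of instantaneous pulses

The RV dynamics is planar for every instantaneous pulse, so it is never chaotic. One might put this down to the synapse, which has no memory. One might also put it down to the Lorentzian, which compresses the whole voltage distribution into two numbers.

The distinction matters because the Lorentzian is chosen for its solvability. Gaussian heterogeneity and Gaussian noise are the more usual descriptions of neuronal variability. They are commonly handled by finite truncations, and comparisons with standard synapses typically find qualitatively similar dynamics across distributions (Pietras and Montbrió, 2024). This leaves open whether instantaneous pulse-coupling limits the complexity of a single population at all.

### 1.2 Synopsis & outline

We show that the limit on dimension comes from the disorder. Section 2 introduces the two mean-field models. It also defines *regular* heterogeneity and its *order* $M$, which is $1$ for the Lorentzian and $\infty$ for the Gaussian.

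Section 3 states the results. For Gaussian noise, or for regular heterogeneity with $M=\infty$, the pulse alone can prescribe the slow amplitude dynamics of small collective oscillations to any accuracy (Theorem 1). For regular heterogeneity, the order decides both whether a reduction exists and whether chaos is possible (Theorem 2). When $M=\infty$, arbitrarily small ripples on a conventional pulse suffice under strong drive, inhibition and disorder (Theorem 3).

Section 4 explains the mechanism. Section 5 discusses earlier work and the scope of the results, and Section 6 concludes. The proofs are in Appendices A–D.

## 2 Populations with instantaneous pulses

### 2.1 Two kinds of disorder

Consider QIF neurons with peak and reset at infinity,
$$
\dot v_j=v_j^2+I_0+u(t)+I_j(t),\qquad u=\frac1N\sum_{k=1}^N p(v_k). \tag{1}
$$
A *pulse* $p$ is a real $C^\infty$ function of the phase $\theta=2\arctan v$ on the circle. It includes the coupling strength. We work throughout with the mean-field equations for $N=\infty$.

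**Model H (heterogeneity).** Here $I_j$ is a constant $\eta_j$ with law $g$, plus independent Cauchy noise of intensity $\gamma\ge0$. Let $F_p$ be a bounded holomorphic function on the upper half-plane $\mathbb C_+$ whose imaginary part has boundary values $p$.

The neurons with excitability $\eta$ have a Lorentzian voltage distribution with center $\operatorname{Re}z_{\eta+i\gamma}$ and half-width $\operatorname{Im}z_{\eta+i\gamma}$, where
$$
\dot z_\xi=z_\xi^2+\xi+I_0+u,\qquad u=\operatorname{Im}\int F_p(z_{\eta+i\gamma})\,g(d\eta) \tag{2}
$$
(Montbrió et al., 2015; Pietras et al., 2023). As usual in Ott–Antonsen theory, a *state* is a holomorphic map $\xi\mapsto z_\xi$ of $\mathbb C_+$ into itself. If $\gamma=0$, we assume that $g$ has a density and use boundary values in (2).

**Model G (Gaussian noise).** Here the $I_j$ are independent Gaussian white noises of intensity $D>0$. A state is a probability density $\rho$ on the $\theta$-circle, and distances are measured in $L^1$. In the voltage variable,
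$$
\partial_t\rho=-\partial_v\big[(v^2+I_0+u)\rho\big]+D\,\partial_v^2\rho,\qquad u=\int p\rho\,dv. \tag{3}
$$

### 2.2 Regular disorder and its order

**Definition 1.** The disorder $(g,\gamma)$ is *regular* if, for some $c_0\in(0,1)$, there is a finite complex measure $\mu$ on
$$
S=\{\xi:\operatorname{Im}\xi\ge c_0(1+|\xi|)\}
$$
such that $\int H(\eta+i\gamma)\,g(d\eta)=\int H\,d\mu$ for every bounded holomorphic $H$ on $\mathbb C_+$. Its *order* $M$ is the degree of the Stieltjes transform
$$
\mathcal S(y)=\int\frac{g(d\eta)}{\eta+i\gamma-y},\qquad \operatorname{Im}y<0,
$$
if this function is rational. Otherwise $M=\infty$.

The following disorders are regular.

- **Rational densities**, with any $\gamma\ge0$. They have finite order. Order $1$ means that $g$ is Lorentzian, with zero width allowed when $\gamma>0$.
- **Gaussian densities**, with any $\gamma\ge0$. To find $\mu$, move the line of integration to $\operatorname{Im}\eta=(1+|\operatorname{Re}\eta|)/2$. They have infinite order.
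- **Any $g$ of bounded support**, with $\gamma>0$. The order is infinite unless the support is finite.

For regular disorder, (2) closes on the values $z_\xi$ with $\xi\in S$. We consider states for which $z_\xi-i\sqrt{\xi+I_0}\to0$ at infinity in $S$, and measure distances by the supremum over $S$.

## 3 Collective dynamics generated by the pulse shape

### 3.1 Prescribed amplitude dynamics

Let $X$ be a smooth vector field on $[1,2]^d$. Fix rationally independent frequencies $\omega_1,\dots,\omega_d>0$, an integer $r\ge1$, and $\varepsilon>0$.

**Definition 2.** A pulse *realizes $X$ with accuracy $(r,\varepsilon)$* if the mean-field model has a $C^r$ manifold of states with coordinates $(x,\varphi)\in[1,2]^d\times\mathbb T^d$ and the following properties.

1. The manifold is locally invariant. It attracts nearby solutions exponentially for as long as they stay near it.
2. On the manifold, in suitable units of time,
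$$
\dot x=\kappa\,[X(x)+R_1],\qquad \dot\varphi=\omega+R_2,\qquad
u=u_*+\alpha\Big[\sum_{j=1}^d\sqrt{x_j}\cos\varphi_j+R_3\Big], \tag{4}
$$
with constants $0<\kappa<\varepsilon$, $\alpha\ne0$ and $u_*$.
3. The errors $R_i(x,\varphi)$ satisfy $\|R_i\|_{C^r}<\varepsilon$ and $|\partial_\varphi R_1|+|\partial_\varphi R_2|<\varepsilon\kappa$.

Thus $x_j$ is the power of the recurrent input in the $j$-th frequency band.

We start from any pulse $p_0$ and add a modification from a space $\mathcal Q$. In model G, $\mathcal Q$ contains all pulses. In model H, fix any bounded open interval $W$ of voltages. Then $\mathcal Q$ may be either $C_c^\infty(W)$ or the space of symmetric pulses $q(v)+q(-v)$ with $q\in C_c^\infty(W)$. With $p_0=0$, the pulses of model H can therefore be arbitrarily narrow. They can precede the spike, follow it, or be symmetric about it.

**Theorem 1.** *Consider model G, or model H with regular disorder of infinite order. Fix the disorder, the drive $I_0$, a pulse $p_0$ and the space $\mathcal Q$. For every $d$, $X$, $\omega$, $r$ and $\varepsilon$, there is $q\in\mathcal Q$ such that $p_0+q$ realizes $X$ with accuracy $(r,\varepsilon)$.*

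A *reduction of dimension $k$*, for a given pulse, is a continuous map from states to $\mathbb R^k$ with two properties. It takes solutions to solutions of a locally Lipschitz differential equation, and its value determines $u$.

**Corollary 1.** *Under the assumptions of Theorem 1, for every $k$:*

*(a) Some pulse in $p_0+\mathcal Q$ has $k$ disjoint compact attracting sets on which every orbit has at least $k$ positive Lyapunov exponents.*

*(b) Some pulse in $p_0+\mathcal Q$ admits no reduction of dimension $k$ or less.*

### 3.2 Classification of regular disorder

**Theorem 2.** *Consider model H with regular disorder of order $M$, and fix $I_0$, $p_0$ and $\mathcal Q$.*

*(a) All pulses admit reductions with a common bound on the dimension if and only if $M<\infty$. In that case dimension $2M$ suffices.*

*(b) If $M\ge2$, some pulse in $p_0+\mathcal Q$ has a compact invariant set of positive topological entropy.*

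The reduction in (a) is the known residue construction, and the converse is the new part. For $M=1$ the reduction is the planar RV dynamics. So the Lorentzian is the only regular disorder that excludes chaos for all instantaneous pulses. The invariant set in (b) need not attract.

### 3.3 Small ripples on a conventional pulse

**Theorem 3.** *Let $(g,\gamma)$ be regular of infinite order, and let $p_0\ge0$ be a pulse that is positive at $\theta=\pi$. Fix $X$, $\omega$, $r$ and $\varepsilon$. For all sufficiently small $\lambda>0$, there are a drive $I_0>0$ and a pulse $p\ge0$ such that:*

*(i) $p$ has the same support as $p_0$, and $p-p_0$ has supremum and total variation $O(\lambda)$;*

*(ii) in model H with $\eta$ and $\gamma$ multiplied by $\lambda^{-2}$, the inhibitory pulse $-\lambda^{-3}p$ realizes $X$ with accuracy $(r,\varepsilon)$.*

This applies, for example, to the symmetric and the slightly skewed Kato–Jones pulses studied by Pietras (2023).

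## 4 The mechanism

### 4.1 From the pulse to a scalar equation

The voltage distribution retains a trace of past inputs, and the pulse reads a linear statistic of that distribution. Non-Lorentzian disorder provides enough independent statistics to place many eigenvalues at zero while the others remain stable.

**Proposition 1.** *Consider model G with any $n\ge1$, or model H with regular disorder and $1\le n\le2M$. Fix $I_0$, $p_0$, $\mathcal Q$ and $r$.*

*For every monic real polynomial $L$ of degree $n$ and all small $\tau>0$, there is a pulse $p_{L,\tau}\in p_0+\mathcal Q$ with an $n$-dimensional, locally invariant and locally attracting manifold. This manifold passes through the stationary state of the uncoupled population. In the time $\tau t$, and after multiplying $u$ by a constant, the dynamics on it is*
$$
L(\partial_t)\,u=u^2+O(\tau). \tag{5}
$$
*The error is a function of $(u,\dots,u^{(n-1)})$ and of the coefficients of $L$. It vanishes at the equilibrium and is $O(\tau)$ in $C^r$ on compact sets.*

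### 4.2 From the scalar equation to amplitude equations

The nonlinearity in (5) is fixed. Nevertheless, the values of $L$ near the combination frequencies $k\cdot\omega$ control the nonlinear interactions between oscillatory modes.

Consider a sufficiently smooth family of scalar equations of order $n$, written as $\dot y=Y(y,\delta)$ with $y_1=u$ and $Y(0,\delta)=0$. Fix $m\ge2$ and put
$$
K=\{k\in\mathbb Z^d:|k|_1\le4m\}\setminus\{\pm e_1,\dots,\pm e_d\}.
$$
Suppose that, at some parameter value, the $\pm i\omega_j$ are simple eigenvalues and no $ik\cdot\omega$ with $k\in K$ is an eigenvalue.

Write $Z_j=\sqrt{E_j}\,e^{i\varphi_j}$. For nearby $\delta$, the Poincaré–Dulac recursion gives polynomials $y(Z,\bar Z)$ and $\Lambda_j(E)$ such that
$$
\dot Z_j=Z_j\Lambda_j(E) \tag{6}
$$
solves the equation up to $O(|Z|^{4m+1})$. We require that the part of $U=y_1(Z,\bar Z)$ with harmonic $e^{i\varphi_j}$ be exactly $Z_j$. The Taylor coefficients up to this order are then unique and depend smoothly on those of $Y$.

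Let $\mathcal V_m$ be the space of polynomial vector fields in $E$ of degree at most $m$ whose $j$-th component is divisible by $E_j$. Let $\Psi(\delta)\in\mathcal V_m$ be the truncation of the amplitude equation $\dot E_j=2E_j\operatorname{Re}\Lambda_j(E)$.

Call $\delta$ *versal* if $\Psi(\delta)=0$, the derivative of $\Psi$ at $\delta$ is onto $\mathcal V_m$, and the other $n-2d$ eigenvalues have negative real parts.

**Proposition 2.** *For all $d$, $m$ and rationally independent $\omega$, there is a smooth family of monic real polynomials $L_\delta$ for which $L_\delta(\partial_t)u=u^2$ has a versal point with frequencies $\omega$.*

Near a versal point every small element of $\mathcal V_m$ occurs. Theorem 1 follows by rescaling.

## 5 Discussion

### 5.1 Previous approaches

Finite reductions for rational heterogeneity were developed by Klinshov et al. (2021), Pyragas and Pyragas (2021, 2022), and Pietras and Montbrió (2024). Goldobin et al. (2021) derived approximate closures for Gaussian noise.

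Collective chaos has been found numerically with delays (Pazó and Montbrió, 2016) and in forced excitatory–inhibitory populations (Contreras-Aso et al., 2026). The closest observation is that of Pyragas and Pyragas (2021), who found it with $\delta$-spikes and a bimodal mixture of Lorentzians. Corollary 1 gives chaotic attractors of unbounded dimension for one fixed Gaussian.

The strategy of realizing prescribed dynamics on a center manifold comes from parabolic and delay equations (Fiedler and Poláčik, 1990; Faria and Magalhães, 1995). Choi and LeBlanc (2006) realized amplitude equations of multiple Hopf bifurcations by scalar delay equations. Maass et al. (2007) obtained universal neural circuits through nonlinear feedback. These constructions are free to choose a nonlinearity. Here the neuron and the disorder are fixed, and the feedback is one linear statistic of the voltage distribution.

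Our stabilization step is a form of pole placement from control theory. The use of a nilpotent equilibrium as a source of chaos follows Ibáñez and Rodríguez (2005).

### 5.2 Scope of the results

The theorems are existence statements. The oscillations are small, their amplitudes evolve slowly, and Theorem 1 gives no bound on the size of $q$. Theorem 3 makes the ripple small relative to the pulse, but it requires strong drive and inhibition that nearly cancel. We do not claim that our pulses are unimodal or physiologically typical.

In model H, attraction is proved within the class of states in Section 2. Heterogeneity of bounded support without noise is not covered.

## 6 Conclusions & Outlook

A synapse without memory does not force a population to be low-dimensional. With Gaussian heterogeneity or noise, the voltage distribution supplies the memory, and the pulse determines how it is read out. The bounded dimension of exact neural mass models is, among regular disorders, a property of rational ones.

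It remains open which dynamics are possible under Gaussian disorder if the pulse must be exactly unimodal. It would also be useful to know how large a modification is needed to reach a given dimension.

## Appendix

### A. The mean field as a feedback system

Both models have the form
$$
\dot w=Aw+bu+\mathcal N(w,u),\qquad u=P_p(w). \tag{A1}
$$
Here $w$ lies in a real Banach space $\mathcal X$, and $P_p$ is linear in $p$ and smooth near $w=0$. The terms $b$ and $\mathcal N$ take values in a space $\mathcal Y\supset\mathcal X$. For some $\beta>0$,
$$
\|e^{tA}\|_{\mathcal X\to\mathcal X}\le Ce^{-2\beta t},\qquad
\|e^{tA}\|_{\mathcal Y\to\mathcal X}\le Ct^{-1/2}e^{-2\beta t}. \tag{A2}
$$

**Model H.** Put $\zeta=i\sqrt{\xi+I_0}$ and $w=z-\zeta$. Take $\mathcal X=C_0(S;\mathbb C)$ and $\mathcal Y=C_b(S;\mathbb C)$. Then
$$
Aw=2\zeta w,\qquad b=1,\qquad \mathcal N=w^2,\qquad P_p(w)=\operatorname{Im}\int F_p(\zeta+w)\,d\mu .
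$$
Define the truncated sectors
$$
\Omega_c=\{|\zeta|\ge c,\ |\arg\zeta-3\pi/4|\le\pi/4-c\},
$$
and fix $c>0$ with $\zeta(S)\subset\Omega_{3c}$. This gives (A2), with $\beta$ chosen so that $\operatorname{Re}\zeta\le-2\beta$ on $\Omega_c$. Note that $\int d\mu=1$.

Let $\mathcal H$ be the space of bounded holomorphic functions on the interior of $\Omega_c$. The pulse $p_0$ enters the proofs only through the fact that $F_{p_0},F'_{p_0}\in\mathcal H$.

**Model G.** Let $A$ be the Fokker–Planck operator with $u=0$, and let $B=-\partial_v$. The noise field $\partial_v$ and its first two brackets with the drift span the tangent space at every point of the circle. By Hörmander's theorem, the transition densities are smooth.

Every open arc can be reached from every point at time $1$. Doeblin's condition therefore holds, and densities converge exponentially in $L^1$ to a smooth stationary density $\rho_*$.

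Take $w=\rho-\rho_*$ in the space $\mathcal X$ of $L^1$ functions with mean zero. Put $b=B\rho_*$, $\mathcal N=uBw$ and $\mathcal Y=\mathcal X+BL^1$.

Under the bracket condition, the Kusuoka–Stroock estimate gives
$$
\|\partial_v e^{tA^*}f\|_\infty\le Ct^{-1/2}\|f\|_\infty,\qquad 0<t\le1
$$
(Kusuoka, 2003). Duality and exponential convergence yield (A2).

**Response functions.** For a small constant input $u$, let $w(u)$ be the small equilibrium of the first equation in (A1). Define
$$
\Phi_p(u)=P_p(w(u)),\qquad \chi_p(s)=P_p'(0)(s-A)^{-1}b .
$$
Then $\Phi_p'(0)=\chi_p(0)$.

If $\Phi_p(0)=0$, then $w=0$ is an equilibrium of the closed system. Its linearization is a rank-one perturbation of $A$, which leaves the essential growth bound unchanged. Its eigenvalues in $\operatorname{Re}s>-\beta$ are the zeros of $1-\chi_p$, counted with multiplicity. Each has the single eigenvector $(s-A)^{-1}b$.

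**Center manifolds.** We use the following form of the center manifold theorem (Henry, 1981; Chow and Lu, 1988; Vanderbauwhede and Iooss, 1992).

Assume the bounds (A2), and let the nonlinearity be a smooth map into $\mathcal Y$ that depends on finitely many parameters. Suppose the linearization has $n$ eigenvalues on the imaginary axis and decays exponentially on the complementary spectral subspace. Then, for each finite $r$, there is a locally invariant $n$-dimensional manifold, of class $C^r$ jointly with the parameters. It contains all small solutions defined for all times. It attracts solutions exponentially, with asymptotic phase, while they stay near the equilibrium.

The space $\mathcal X$ contains more than the states of Section 2. The next lemma will show that the solutions we construct are states.

**Lemma 1.** *A solution of (A1) that is sufficiently small on $(-\infty,0]$, together with its input, consists of states. It is determined by the history of $u$.*

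*Proof.* Start from $w=0$ at time $t_0$ and apply the given input $u$. This produces states. In model H, the Riccati flow preserves $\mathbb C_+$ and is holomorphic in $\xi$. In model G, the evolution is Markov.

By (A2) and Gronwall's inequality, this solution stays small, and two small solutions with the same input approach each other exponentially. It therefore converges to the given solution as $t_0\to-\infty$.

In model G, the limit is a probability density. In model H, Vitali's theorem extends the convergence from $S$ to $\mathbb C_+$, and the limit is a holomorphic self-map. ∎

### B. Proof of Proposition 1

In model H we may take $F_q(z)=\pi^{-1}\int q(v)(v-z)^{-1}dv$ for $q\in\mathcal Q$. With $F=F_q(\zeta)$ and real $s$,
$$
\Phi_q(0)=\operatorname{Im}\!\int\! F\,d\mu,\quad
\chi_q(s)=\operatorname{Im}\!\int\!\frac{F'\,d\mu}{s-2\zeta},\quad
\Phi_q''(0)=\operatorname{Im}\!\int\!\Big(\frac{F''}{4\zeta^2}-\frac{F'}{4\zeta^3}\Big)d\mu. \tag{B1}
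$$

#### Step 1: Any voltage window suffices

**Lemma 2.** *In model H, let $h_0\in\mathbb R$, and let $h_1,h_2$ be bounded Borel functions of $\zeta$. Suppose*
$$
\operatorname{Im}\int(h_0F_q+h_1F_q'+h_2F_q'')\,d\mu=0\quad\text{for all }q\in\mathcal Q.
$$
*Then $h_0=0$, and $\int(h_1H+h_2H')\,d\mu=0$ for all $H\in\mathcal H$.*

*Proof.* The function
$$
T(a)=\int\Big[\frac{h_0}{a-\zeta}+\frac{h_1}{(a-\zeta)^2}+\frac{2h_2}{(a-\zeta)^3}\Big]d\mu
$$
is holomorphic outside $\Omega_{3c}$. Outside $\Omega_c$ it is $O(1/(1+|a|))$.

If $\mathcal Q=C_c^\infty(W)$, then $T$ is real on $W$, and hence on $\mathbb R$ by analyticity. Reflection from the lower half-plane and Liouville's theorem give $T=0$.

For symmetric pulses, the same argument applies to $T(a)-\overline{T(-\bar a)}$. The two terms are therefore equal. Their singularities lie in disjoint sectors, so they combine into a bounded entire function. Again $T=0$.

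Since $aT(a)\to h_0$ as $a\to+\infty$, we get $h_0=0$. Integration in $a$ now gives
$$
\int\Big[\frac{h_1}{a-\zeta}+\frac{h_2}{(a-\zeta)^2}\Big]d\mu=0 .
$$
Multiply by $H(a)/(1-\epsilon a)$, integrate over $\partial\Omega_{2c}$, and apply Cauchy's formula. Dominated convergence as $\epsilon\downarrow0$ completes the proof. ∎

#### Step 2: Independent response coefficients

**Lemma 3.** *Under the assumptions of Proposition 1, the functionals*
$$
\Phi_q(0),\quad \chi_q(0),\ \chi_q'(0),\ \dots,\ \chi_q^{(n-1)}(0),\quad \Phi_q''(0)
$$
*are linearly independent on $\mathcal Q$.*

*Proof for model H.* Suppose a real linear combination vanishes. By Lemma 2, the coefficient of $\Phi_q(0)$ is zero, and
$$
\int\big(Q(\zeta)H+c_*\zeta^{-2}H'\big)\,d\mu=0\qquad(H\in\mathcal H).
$$
Here $4c_*$ is the coefficient of $\Phi_q''(0)$, and $Q$ is a real polynomial in $1/\zeta$ without constant term.

Put $C(a)=\int(a-\zeta)^{-1}d\mu$. This function is holomorphic outside $\Omega_{3c}$ and bounded outside $\Omega_c$. Moreover, $aC(a)\to1$ as $a\to+\infty$.

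For $j\ge1$, the integral $\int\zeta^{-j}(a-\zeta)^{-1}d\mu$ differs from $a^{-j}C(a)$ by a polynomial in $1/a$. Taking $H=(a-\zeta)^{-1}$ therefore yields
$$
Q(a)C(a)-c_*\big(a^{-2}C(a)\big)'=\Pi(1/a) \tag{B2}
$$
for a polynomial $\Pi$.

Suppose $c_*\ne0$. Then (B2) is a linear differential equation for $C$ whose only finite singular point is $0$. It continues $C$ across the simply connected sector $\Omega_c$, so $C$ is entire.

For large $a$, the equation gives $|C'|\le O(|a|)\,|C|+O(|a|^2)$. Thus $C$ has order at most $2$. The sector has opening less than $\pi/2$, so the Phragmén–Lindelöf principle makes $C$ bounded everywhere. It is then constant, contradicting $aC(a)\to1$. Hence $c_*=0$.

Now $a^nQ(a)$ is a real polynomial of degree at most $n-1$. If it is nonzero, then $C=\Pi(1/a)/Q$ is rational. The poles of $C$ lie in $\Omega_{3c}\subset\mathbb C_+$ and are zeros of this polynomial, so there are at most $(n-1)/2$ of them. But
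$$
\mathcal S(y)=\frac{C(a)-C(-a)}{2a},\qquad a^2=-(y+I_0).
$$
So $\mathcal S$ is rational of degree at most $(n-1)/2$, contradicting $n\le2M$. Thus $Q=0$, and all coefficients vanish.

*Proof for model G.* We must show that $\rho_*$, $A^{-1}b,\dots,A^{-n}b$ and $\partial_{I_0}^2\rho_*$ are independent. Only $\rho_*$ has nonzero mass, so it can be omitted.

Take Fourier transforms in $v$, with variable $k>0$. Then $A$ becomes $-ik\,\mathcal O$, where $\mathcal O=\partial_k^2-(I_0+iDk)$.

The transform $\psi$ of $\rho_*$ is the bounded solution of $\mathcal O\psi=0$ with $\psi(0)=1$. Hence $\psi(k)=G(I_0+iDk)/G(I_0)$ for an Airy function $G$ that does not depend on $I_0$.

The Riccati equation $h'+h^2=I_0+iDk$ has no rational solution, as one sees from the degree at infinity. So the functions $k^j\psi$ and $k^j\psi'$, $j\ge0$, are linearly independent. Give them weights $2j$ and $2j+1$. Up to terms of lower weight,
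$$
\mathcal O(k^j\psi)=2jk^{j-1}\psi',\qquad \mathcal O(k^j\psi')=iD(2j+1)k^j\psi .
$$
Thus $A$ raises every positive leading weight by exactly one.

The transform of $b$ is $ik\psi$, which has weight $2$. The transform of $\partial_{I_0}^2\rho_*$ is $-D^{-2}\psi''$ plus a constant combination of $\psi$ and $\psi'$. It also has weight $2$. Applying $A^n$ to our $n+1$ functions gives the distinct weights $n+1,\dots,2$ and $n+2$. They are therefore independent. ∎

#### Step 3: Removing the unstable modes

**Lemma 4.** *There is $p_*\in p_0+\mathcal Q$ such that $\Phi_{p_*}(0)=0$ and $\Phi_{p_*}''(0)\ne0$, and the only zero of $1-\chi_{p_*}$ in $\operatorname{Re}s\ge0$ is a zero of order $n$ at the origin.*

*Proof.* Let $\mathcal E$ be the real Banach space, with the supremum norm, of functions that are continuous on $\operatorname{Re}s\ge-\beta$, holomorphic inside, real on the real axis, and zero at infinity.

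Define a subspace $\mathcal K\subset\mathcal E$ as follows. In model H, replace $F'$ in the formula for $\chi$ by an arbitrary $H\in\mathcal H$. In model G, take the functions $\chi_p$ with $p$ continuous. In both cases $\mathcal K$ contains $\chi_{p_0+q}$ for all $q\in\mathcal Q$. We need two properties of $\mathcal K$.

*The pairs $(\chi_q,\Phi_q(0))$, $q\in\mathcal Q$, are dense in $\mathcal K\times\mathbb R$.* In model G, smooth pulses are dense among continuous ones, and adding a constant changes only $\Phi$.

In model H, take a continuous functional that annihilates these pairs. It is given by a conjugation-symmetric finite measure $\varrho$ on the half-plane and a real number $h_0$. Apply Lemma 2 with
$$
h_1(\zeta)=\int\frac{\varrho(ds)}{s-2\zeta},\qquad h_2=0.
$$
It shows that the functional annihilates $\mathcal K\times\mathbb R$. Density follows from the Hahn–Banach theorem.

*The complexification of $\mathcal K$ is invariant under $\chi\mapsto(\chi(s)-\chi(s_0))/(s-s_0)$ when $\operatorname{Re}s_0\ge0$.* In model G this is the resolvent identity. In model H, the complexification is spanned by the functions $T_H(s)=\int H(s-2\zeta)^{-1}d\mu$ and their reflections $\overline{T_H(\bar s)}$. The operation replaces $H$ by $-H/(s_0-2\zeta)$ or $-H/(\bar s_0-2\zeta)$, respectively. Both lie in $\mathcal H$.

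By Lemma 3, choose $q$ so that $f=1-\chi_{p_0+q}$ vanishes to order at least $n$ at $0$. Let $s_1,\dots,s_l$ be its remaining zeros in $\operatorname{Re}s\ge0$, with multiplicity and including any excess at $0$. Define
$$
\tilde f(s)=f(s)\prod_{j=1}^l\frac{s+1}{s-s_j}.
$$
Multiplying by one factor adds a multiple of the difference quotient at a zero. The zeros come in conjugate pairs, so $1-\tilde f\in\mathcal K$.

By density, choose pulses in $p_0+\mathcal Q$ with $\chi\to1-\tilde f$ and $\Phi(0)\to0$. By Lemma 3, corrections tending to zero in a fixed finite-dimensional subspace of $\mathcal Q$ make three conditions hold exactly: $\Phi(0)=0$, $\Phi''(0)\neq0$, and $1-\chi=O(s^n)$.

Rouché's theorem excludes further zeros near the origin. Uniform convergence excludes them in the rest of the closed right half-plane. ∎

#### Step 4: The reduced equation

Choose $q_0,\dots,q_{n-1}\in\mathcal Q$ with $\Phi_{q_k}(0)=0$ and $\chi_{q_k}^{(j)}(0)=\delta_{jk}$ for $0\le j<n$. Apply the center manifold theorem to the family $p_a=p_*+\sum a_kq_k$.

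At $a=0$, the center space is a single Jordan block. The functional $P'_{p_*}(0)$ takes the value $\chi_{p_*}(0)=1$ on its eigenvector. Hence $u,\dot u,\dots,u^{(n-1)}$ are local coordinates on the center manifold. In these coordinates,
$$
\Pi_a(\partial_t)u=\mathcal G(u,\dots,u^{(n-1)};a), \tag{B3}
$$
where $\mathcal G$ vanishes to second order at the origin. The monic polynomial $\Pi_a$ has the $n$ small eigenvalues as its roots.

Near $s=0$ we have $1-\chi_{p_a}=e_a\Pi_a$ with $e_0(0)\ne0$. Differentiate in $a$ and reduce modulo $s^n$. This shows that $a\mapsto\Pi_a$ is a local diffeomorphism.

Let $g_2$ be the coefficient of $u^2$ in $\mathcal G$ at $a=0$. To compute it, vary only $a_0$. The equation $\Phi_{p_a}(u)=u$ has the solution
$$
u=-2a_0/\Phi_{p_*}''(0)+O(a_0^2).
$$
This equilibrium lies on the center manifold, and $\Pi_a(0)=-a_0/e_0(0)+O(a_0^2)$. Substitution in (B3) gives $g_2=\Phi_{p_*}''(0)/(2e_0(0))\ne0$.

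Given $L$, choose $a=O(\tau)$ with $\Pi_a(s)=\tau^nL(s/\tau)$, and set $u(t)=\tau^n\tilde u(\tau t)/g_2$. The linear terms and the term $g_2u^2$ have order $\tau^{2n}$. All other terms have order $\tau^{2n+1}$. If the center manifold is taken smooth enough, the same holds for their first $r$ derivatives in the rescaled variables and in $L$. This proves (5). ∎

### C. Proof of Proposition 2

We start with a conservative equation and add weak damping. Let $\ell(x)$ be an even real polynomial with simple, real, nonzero roots $\pm\nu$. The positive roots $\nu$ will include the $\omega_j$, and we call the others *auxiliary*. Put
$$
L_\delta(s)=\text{const}\cdot\prod_{\nu}(s^2+2\delta_\nu s+\nu^2),\qquad L_0(ix)=\ell(x).
$$
The constant can be removed at the end by rescaling $u$. We require $\ell(k\cdot\omega)\neq0$ for $k\in K$.

#### Step 1: The effect of damping

Let $\mathcal D$ denote differentiation along (6). Write $\partial_j=\partial/\partial\varphi_j$, and let $\langle\cdot\rangle$ be the average over $\varphi$. Both operations commute with $\mathcal D$.

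Split $L_\delta$ into its even and odd parts, $L^e+L^o$. There is a bilinear expression $\Gamma$ with
$$
f_1L^e(\mathcal D)f_2-f_2L^e(\mathcal D)f_1=\mathcal D\,\Gamma(f_1,f_2).
$$
For $L^e=s^{2l}$, it is $\sum_{i=0}^{2l-1}(-1)^i\,\mathcal D^if_1\,\mathcal D^{2l-1-i}f_2$.

Define $J_j(E)=\frac12\langle\Gamma(\partial_jU,U)\rangle$. Multiply $L_\delta(\mathcal D)U=U^2$ by $\partial_jU$ and average. Since $\langle U^2\partial_jU\rangle=0$, integration by parts in $\varphi_j$ gives
$$
\mathcal DJ_j=-\langle\partial_jU\;L^o(\mathcal D)U\rangle. \tag{C1}
$$
Here and below, we discard terms of degree greater than $2m$ in $Z$, or greater than $m$ in $E$.

The polynomial $J_j$ is divisible by $E_j$, because $\partial_jU$ and its $\mathcal D$-derivatives vanish at $Z_j=0$. At $\delta=0$, its linear part is $-\ell'(\omega_j)E_j$. Multiplication by the Jacobian $J'(E)$, followed by truncation, is therefore an automorphism of $\mathcal V_m$.

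At $\delta=0$, the right-hand side of (C1) vanishes. Hence $\Psi(0)=0$, and $\mathcal D$ acts as $\tilde\omega(E)\cdot\partial_\varphi$, where $\tilde\omega=\operatorname{Im}\Lambda$. Writing $U=\sum U_ke^{ik\cdot\varphi}$, we obtain
$$
\ell(k\cdot\tilde\omega)\,U_k=(U^2)_k,\qquad U_{\pm e_j}=\sqrt{E_j}. \tag{C2}
$$
This recursion is real, so $U_k=U_{-k}$ is real.

Now differentiate (C1) with respect to $\delta_\nu$ at $0$. The derivative of $L^o(ix)$ is $2ix\,\ell(x)/(\nu^2-x^2)$. Pairing $k$ with $-k$ gives
$$
J'\,\partial_{\delta_\nu}\Psi(0)=2T^\nu,\qquad
T^\nu=\sum_k k\,\frac{\ell(k\cdot\tilde\omega)}{k\cdot\tilde\omega-\nu}\,U_k^2\in\mathcal V_m. \tag{C3}
$$
Each quotient is a polynomial, since $\ell(\nu)=0$.

#### Step 2: Two auxiliary modes at each combination frequency

Choose constants $c_k=c_{-k}>0$. For small $\Delta>0$, let
$$
\ell(x)=\Delta^{-2}\prod_{j=1}^d(x^2-\omega_j^2)\prod_{k\in K}\big[(x-k\cdot\omega)^2-c_k^2\Delta^2\big].
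$$
By rational independence, this polynomial has the properties required above.

The following expressions are polynomials in $(\Delta,y)$, with limits
$$
\ell(k\cdot\omega+\Delta^2y)\to\ell_k\quad(k\in K),\qquad
\ell(\omega_j+\Delta^2y)\to b_jy
$$
as $\Delta\to0$. Here $b_j\ne0$, and $\ell_k$ is $c_k^2$ times a nonzero number independent of the $c$'s.

Substitute $\tilde\omega=\omega+\Delta^2\hat\omega(E)$ in (C2). At each degree, the new coefficients of $U_k$ and $\hat\omega_j$ are multiplied by factors that tend to $\ell_k$ and $b_j$. Thus the coefficients of $U$ and $\hat\omega$ converge as $\Delta\to0$.

Write $|k|=(|k_1|,\dots,|k_d|)$. For $k\ne0$, the limit $U_k^0$ equals $t_kE^{|k|/2}$ plus terms of higher degree, where
$$
t_{\pm e_j}=1,\qquad \ell_kt_k=\sum t_{k'}t_{k''}.
$$
The sum runs over nonzero $k',k''$ with $k'+k''=k$ and $|k'|_1+|k''|_1=|k|_1$.

Each $t_k$ is a nonzero polynomial with positive coefficients in the numbers $1/\ell_{k'}$. We can therefore fix the $c_k$ so that $t_k\ne0$ for $1\le|k|_1\le m$.

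Take $2\le|k|_1\le m$ with $k\cdot\omega>0$, and let $\nu=k\cdot\omega\pm c_k\Delta$. Only the term with index $k$ in (C3) has a small denominator. The same holds for the index $e_j$ when $\nu=\omega_j$. Consequently,
$$
\Delta\,T^{\,k\cdot\omega\pm c_k\Delta}\to\mp\frac{\ell_k}{c_k}\,k\,(U_k^0)^2,\qquad
\Delta^2\,T^{\omega_j}\to b_jE_je_j. \tag{C4}
$$
So damping the two auxiliary modes has opposite effects on the amplitude equation.

#### Step 3: Damping all auxiliary modes

The lowest term of $k(U_k^0)^2$ is $t_k^2E^{|k|}k$. For a fixed multi-index $|k|$, its sign choices span all coordinate directions in its support. By triangularity in the degree, the limits in (C4) span $\mathcal V_m$.

The first limit occurs with both signs. Hence these limits, together with $\pm E_je_j$, generate $\mathcal V_m$ as a convex cone. This is an open condition. Fix $\Delta$ so small that the auxiliary $T^\nu$ and the $\pm T^{\omega_j}$ also generate $\mathcal V_m$ as a convex cone.

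In particular, this cone contains the negative of the sum of all auxiliary $T^\nu$. We obtain a relation $\sum_\nu\delta_\nu^*T^\nu=0$ in which $\delta_\nu^*\ge1$ for every auxiliary $\nu$.

By (C3), $\Psi$ is a submersion at $0$, and $\delta^*$ lies in the kernel of its derivative. The manifold $\Psi^{-1}(0)$ therefore contains a curve $\delta(\epsilon)=\epsilon\delta^*+O(\epsilon^2)$.

For small $\epsilon>0$, all auxiliary modes are strictly damped, and $\Psi$ is still a submersion. The linear part of $\Psi$ is $(-2\delta_{\omega_j}E_j)_j$, so the remaining eigenvalues are exactly $\pm i\omega_j$. Thus $\delta(\epsilon)$ is versal. ∎

### D. Proofs of the main results

#### D.1 Proof of Theorem 1

Extend $X$ to $[\frac12,3]^d$ so that it points strictly outward on every face. Approximate the functions $X_j/x_j$ by polynomials. This gives $m\ge2$ and $\tilde X\in\mathcal V_{m-1}$, as close to $X$ in $C^r$ as we wish.

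Take the family $L_\delta$ of Proposition 2. Apply Proposition 1 with $n=\deg L_\delta$ and a sufficiently large order of smoothness.

As $\tau\to0$, the normal form map of (5) converges in $C^1$ to that of the limiting equation. By the implicit function theorem, (5) has a nearby versal point $\delta_\tau$ for small $\tau$. Its frequencies are as close to $\omega$ as we wish. Fix such a $\tau$.

The coefficients of $\sigma^m\tilde X(E/\sigma)$ are $O(\sigma)$. For small $\sigma>0$, we can therefore choose $\delta=\delta_\tau+O(\sigma)$ with
$$
\Psi(\delta)(E)=\sigma^m\tilde X(E/\sigma).
$$

The $2d$-dimensional center manifold at $\delta_\tau$ is locally attracting, and it persists for these $\delta$. It has coordinates in which (6) holds up to $O(|Z|^{4m+1})$. In these coordinates, $u$ is a fixed nonzero multiple of $\sum_j\operatorname{Re}Z_j+O(|Z|^2)$.

Put $E=\sigma x$ and $\kappa=\sigma^{m-1}$. In $C^r$ on the larger cube,
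$$
\dot x=\kappa\big[\tilde X(x)+O(\sigma)\big]+O(\sigma^{2m}),\qquad
\dot\varphi=\operatorname{Im}\Lambda(0)+O(\sigma)+O(\sigma^{2m}).
$$
The $O(\sigma)$ terms do not depend on $\varphi$. Since $\sigma^{2m}=\sigma^2\kappa^2$, all bounds in Definition 2 hold for small $\sigma$, with $u_*=0$.

The flow still points outward on the larger cube, so backward orbits stay there. By Lemma 1, the manifold consists of states. ∎

#### D.2 Proof of Corollary 1

(a) Take the suspension flow of a hyperbolic toral automorphism with $k$ expanding directions. Embed $k$ disjoint copies in the interior of a cube of sufficiently high dimension. Extend them to a vector field $X$ that contracts the normal directions. Each copy has a trapping neighborhood, which remains trapping for (4) when $\varepsilon$ is small.

Use the time $\kappa t$ and the tangent coordinates $(dx,\kappa\,d\varphi)$. The variational equation of (4) has the matrix
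$$
\begin{pmatrix}X'+\partial_xR_1&\kappa^{-1}\partial_\varphi R_1\\ \partial_xR_2&\kappa^{-1}\partial_\varphi R_2\end{pmatrix}
=\begin{pmatrix}X'&0\\0&0\end{pmatrix}+O(\varepsilon).
$$
For the limiting matrix, a cone field around the $k$-dimensional unstable bundle is strictly invariant and uniformly expanded after a fixed time. Both properties persist for small $\varepsilon$.

Every orbit in the trapping regions therefore has $k$ uniformly expanding directions. The maximal invariant sets of these regions attract in the full state space, because the manifold is locally attracting.

(b) Apply Theorem 1 with $2d>k$. Suppose two states on the resulting manifold have the same image under a reduction. Backward uniqueness for the reduced equation gives them the same input history. By Lemma 1, they coincide.

The reduction is thus continuous and injective on a manifold of dimension $2d$. By invariance of domain, its dimension is at least $2d$. ∎

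#### D.3 Proof of Theorem 2

(a) If $M=\infty$, apply Corollary 1(b).

If $M<\infty$, the poles $\xi_l$ of $\mathcal S$ lie in $S$, and their orders $m_l$ sum to $M$. Expand $\mathcal S$ in partial fractions. For bounded holomorphic $H$, apply Cauchy's formula to $H(\xi)/(1-i\epsilon\xi)$ on a horizontal line in $\mathbb C_+$ below $S$, and let $\epsilon\downarrow0$. This gives
$$
\int H\,d\mu=\sum_l\sum_{j<m_l}c_{lj}H^{(j)}(\xi_l)
$$
with fixed constants $c_{lj}$.

So $u$ is a smooth function of the $M$ complex numbers $\partial_\xi^jz_\xi|_{\xi=\xi_l}$, $j<m_l$. Differentiating (2) in $\xi$ gives closed equations for them. They depend continuously on the state by Vitali's theorem.

(b) Wilczak (2003) proved, with computer assistance, that a Poincaré map of the Michelson equation
$$
y'''+y'+\tfrac12y^2=1
$$
satisfies finitely many covering relations that force symbolic dynamics of positive entropy. Covering relations persist under small perturbations. Every vector field that is sufficiently $C^1$-close on a large ball therefore has a compact invariant set of positive entropy.

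The substitution $y=\sqrt2-2u$ turns the Michelson equation into $u'''+u'+\sqrt2\,u=u^2$. Since $3\le2M$, Proposition 1 approximates this equation arbitrarily well. The resulting invariant set consists of states by Lemma 1. This is the only place where we use a computer-assisted result. ∎

#### D.4 Proof of Theorem 3

Take $p(v)=p_0(v)-\lambda q(\lambda v)$ with $q\in C_c^\infty((1,2))$. Rescale (2) by
$$
z=\tilde z/\lambda,\qquad \xi=\tilde\xi/\lambda^2,\qquad t=\lambda\tilde t.
$$
The disorder becomes $(g,\gamma)$, and the drive becomes $\lambda^2I_0$. The holomorphic function associated with the pulse becomes $-\lambda^{-1}F_{p_0}(\tilde z/\lambda)+F_q(\tilde z)$.

Write $F_{p_0}(z)=G(1/z)$. Since $p_0$ is smooth on the circle, $G$ is smooth up to the boundary at $0$. Also, $\operatorname{Im}G(0)=p_0|_{\theta=\pi}>0$. We have
$$
-\lambda^{-1}F_{p_0}(z/\lambda)=-\lambda^{-1}G(0)+F^\lambda(z),\qquad
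F^\lambda(z)=-\frac1z\int_0^1G'(s\lambda/z)\,ds .
$$
Both $F^\lambda$ and its derivative are smooth functions of $\lambda\ge0$ with values in $\mathcal H$.

With $\zeta=i\sqrt{\tilde\xi}$, choose the drive by
$$
\lambda^2I_0=\lambda^{-1}\operatorname{Im}G(0)-\operatorname{Im}\int(F^\lambda-F^0)(\zeta)\,d\mu .
$$
It is positive for small $\lambda$. The rescaled system now depends smoothly on $\lambda\ge0$, and its total input at $w=0$ does not depend on $\lambda$. At $\lambda=0$, it is (A1) with zero drive and with $F^0$ in place of $F_{p_0}$.

Carry out Appendices B and D.1 at $\lambda=0$, including $\lambda$ as an extra parameter of the center manifold. Once $\tau$ is fixed, the versal point persists for all small $\lambda$. The rest of D.1 then realizes $X$.

The resulting functions $q$ stay in a bounded subset of a fixed finite-dimensional space. Thus $p-p_0$ has supremum and total variation $O(\lambda)$. It is supported within $O(\lambda)$ of $\theta=\pi$, where $p_0$ is bounded away from zero. For small $\lambda$, the pulse $p$ is therefore non-negative and has the same support as $p_0$. ∎
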